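# Optimal Sampling Rates for Random Networks: The Dimension Is 2n − 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a random network model can be learned from $N$ independent samples, with error measured by the parameterized Gromov–Wasserstein distance of Gómez, Ma, Needham and Wang. We consider all models in which the nodes carry independent latent variables. These include every graphon and the random distance matrices of every bounded metric measure space, with no smoothness or dimension assumption. A network on $n$ nodes has $\binom n2$ weights, and the empirical model converges at the rate $N^{-1/\binom n2}$. We prove that, for the distance of order one and every $n\ge4$, the optimal rate is $(\log N/N)^{1/(2n-3)}$, up to constants. We also find the optimal exponent for every other order, and show that the exponent $1/(2n-3)$ governs estimation of the distance between two models. For unweighted graphs, $4^{n+o(n)}$ samples are necessary and sufficient to learn an arbitrary graphon model in total variation.

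## 1. Introduction

**Motivating examples.** Many random networks are generated by drawing $n$ points independently from a hidden space and recording how each pair interacts.

- **Random distance matrices.** The distances between $n$ random points of a metric measure space form a random metric space. Its laws, over all $n$, determine the space [10]. They are used as invariants in data analysis [4] and as surrogates for the Gromov–Wasserstein distance [23].
- **Random graph models.** Erdős–Rényi graphs, stochastic block models with random labels and random geometric graphs are all sampled from graphons [13].
- **Noisy measurements.** The weight of a pair may be random, with a law that depends arbitrarily on the two hidden points.

We call these *latent network models*. The data consist of $N$ independent networks, and the hidden points are never observed.

**Parameterized Gromov–Wasserstein distance.** Gómez, Ma, Needham and Wang [9] introduced a distance $\mathsf{GW}_{\mathsf C}$ between parameterized families of networks, which applies in particular to random network models. They estimate it by replacing each model with the empirical law of its samples. For random metric spaces they obtain the rate $N^{-1/D}$, where $D=\binom n2$, and they remark that they do not expect a better estimator [9, Sec. 4.4]. For unrestricted laws on a $D$-dimensional cube, this exponent is indeed optimal in Wasserstein distance [14, 19].

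A latent model can have a density on the whole cube, so the empirical law does no better on these models (Example 3.3). Known ways of exploiting dependence structure require smooth densities or transition kernels [3, 20]. Results on graphon estimation either assume regularity [8] or use the weaker cut distance [11].

**The statistical dimension of a latent model.** We show that independence of the hidden points is enough to replace $D$ by
$$d=2n-3,$$
the number of pairs that meet a given pair. Up to logarithms, the optimal estimator achieves with $N$ samples an accuracy for which the empirical law needs $N^{D/d}\approx N^{n/4}$.

**Contributions.**

1. **A compression theorem.** If the weights take $k$ values, a latent model is described to total variation $\delta$ by $O(n^4k^{d}\delta^{-2}\log k)$ bits (Theorem 1). Exact descriptions allow no such saving. The graphon laws form a set of dimension $2^{(1-o(1))D}$ [7], and the general bounds on the size of the hidden space are of order $k^D$ [17].

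2. **Sharp rates for finitely many weights.** We find the minimax total variation risk for all $N$ and all $k\ge 8n^2$, up to constants depending only on $n$ (Theorem 2).

3. **Sharp rates for real weights.** We find the minimax $\mathsf{GW}_{\mathsf C}$ risk for every order $q$ (Theorem 3). There are three regimes, and the bounds match up to constants except at the two transition points. For $q<d/4$ the rate is $(\log N/N)^{1/d}$. The lower bounds already hold for distance matrices of finite metric spaces.

4. **Comparing two models.** For $q<d/4$, the optimal rate for estimating the distance between two latent models is $N^{-1/d}$, up to logarithms (Theorem 4).

5. **Large random graphs.** Learning a graphon model in total variation takes $4^{n+o(n)}$ samples. The base $4$ is also optimal for $\mathsf{GW}_{\mathsf C}$ as the permitted error tends to zero. The empirical law needs $2^{\Theta(n^2)}$ samples (Theorem 5).

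**Outline.** Sec. 2 fixes notation and records three standard inequalities. Sec. 3 defines latent models and proves the compression theorem. Sec. 4 contains the statistical results and ends with their limitations.

## 2. Background and Notation

### 2.1. Laws on Networks

Let $E$ be the set of two-element subsets of $[n]=\{1,\dots,n\}$. A *network* is a point $t\in[0,1]^E$, which we also view as a symmetric kernel on $[n]$ with zero diagonal. For a permutation $\sigma$, put $t^\sigma(i,j)=t(\sigma i,\sigma j)$. If $t$ has law $P$ and $\sigma$ is uniform and independent of $t$, the law of $t^\sigma$ is denoted $P^{\rm sym}$.

Fix $p\in[1,\infty]$ and $q\in[1,\infty)$. Let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability on $[n]^2$, so that $n^{-2}\|t\|_\infty\le\|t\|_p\le\|t\|_\infty$. We write $\mathsf W_q$ for the $q$-Wasserstein distance associated with $\|\cdot\|_p$, and $\mathsf{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

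An *estimator* is a measurable function of $N$ independent samples from the unknown law. Unless they are called absolute, the positive constants $c,C$ and those implicit in $\asymp$ may depend on $n,p,q$.

### 2.2. Parameterized Gromov–Wasserstein Distances

For a coupling $\pi$ of the uniform measure on $[n]$ with itself, let
$$\operatorname{dis}_p(\pi,s,t)=\|s(i,j)-t(i',j')\|_{L^p},$$
where $(i,i')$ and $(j,j')$ are independent with law $\pi$. A law on networks is a parameterized measure network in the sense of [9], whose parameter is the network itself. The distance of [9] between two such laws is
$$\mathsf{GW}_{\mathsf C}(P,Q)=\tfrac12\inf_{\pi}\inf_{\xi}\|\operatorname{dis}_p(\pi,s,t)\|_{L^q(\xi)},$$
where $\xi$ ranges over couplings of $P$ and $Q$. It is a pseudometric [9, Theorem 2].

### 2.3. Three Standard Inequalities

**Selection** ([24], [6, Chs. 6–7]). Let $\mathcal Q$ be a finite family of laws on a finite set. There is an estimator $\hat P$ such that, for every $P$ and with $C$ absolute,
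$$\mathbb E\,\mathsf{TV}(\hat P,P)\le3\min_{Q\in\mathcal Q}\mathsf{TV}(Q,P)+C\sqrt{\log|\mathcal Q|/N}.\tag{1}$$

**Dyadic transport** ([21, Proposition 1]). Let $P^{(j)}$ be the law obtained from $P$ by recording which of the $2^j$ dyadic intervals contains each weight. For all $J\ge1$,
$$\mathsf W_q(P,Q)^q\le2^{-Jq}+2^{q+1}\sum_{j=1}^J2^{-jq}\,\mathsf{TV}(P^{(j)},Q^{(j)}).\tag{2}$$

**Information** (a consequence of the Donsker–Varadhan formula; see [18]). Let $\theta,Y$ be random variables with mutual information $I(\theta;Y)$, and let $\theta'$ be a copy of $\theta$ independent of $Y$. Suppose that, for each fixed $y$, the centered variable $g(\theta,y)-\mathbb Eg(\theta,y)$ has moment generating function at most $e^{v\lambda^2/2}$. Then
$$|\mathbb Eg(\theta,Y)-\mathbb Eg(\theta',Y)|\le\sqrt{2v\,I(\theta;Y)}.\tag{3}$$

## 3. Latent Network Models

### 3.1. Definition and Examples

**Definition 3.1 (Latent Network Model).** Let $A\subset[0,1]$ be closed. Let $(X,\mu)$ be a Polish probability space, and let $W$ be a symmetric Markov kernel from $X\times X$ to $A$. Draw $x_1,\dots,x_n$ independently from $\mu$. Given these points, draw the weights $G_{ij}\sim W(x_i,x_j)$ independently for $i<j$. The law of $G$ is a **latent network model**. We write $\mathcal L_n(A)$ for the set of these laws, and $\mathcal L_n=\mathcal L_n([0,1])$.

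Every $P\in\mathcal L_n$ satisfies $P^{\rm sym}=P$. By the Aldous–Hoover theorem [1], $\mathcal L_n$ consists of the $n$-node marginals of the infinite exchangeable networks in which disjoint node sets span independent subnetworks.

**Example 3.2 (Graphs and Metric Spaces).** The class $\mathcal L_n(\{0,1\})$ consists of the graphon models. Taking $W(x,x')$ to be the point mass at $d_X(x,x')$, for a metric $d_X\le1$, gives the class $\mathcal M_n\subset\mathcal L_n$ of distance matrix laws.

**Example 3.3 (The Empirical Law).** The uniform law $P$ on $[0,1]^E$ is latent. If $P_N$ is an empirical law, then $P_N^{\rm sym}$ has at most $n!N$ atoms. Cubes of side $cN^{-1/D}$ around them cover at most half the mass of $P$. Lemma 3.4 therefore gives $\mathsf{GW}_{\mathsf C}(P_N,P)\ge cN^{-1/D}$.

### 3.2. Comparison with Wasserstein Distance

The proof of the next lemma adapts an argument of Pikhurko [15] for graphs.

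**Lemma 3.4.** For all laws $P,Q$ on networks,
$$\tfrac16\mathsf W_q(P^{\rm sym},Q^{\rm sym})\le\mathsf{GW}_{\mathsf C}(P,Q)\le\tfrac12\mathsf W_q(P,Q).$$

*Proof.* The diagonal coupling $\pi$ gives the upper bound.

For the lower bound, fix $\pi$. By Birkhoff's theorem, $\pi$ is the law of $(i,\sigma i)$, where $i$ is uniform and $\sigma$ is an independent random permutation. Let $j$ be an independent copy of $i$, and let $\sigma',\sigma''$ be independent copies of $\sigma$. The triples $(\sigma i,\sigma'j,\sigma j)$ and $(\sigma''i,\sigma'j,\sigma j)$ have the same law, since in both the first entry is uniform and independent of the other two. Taking $L^p$ norms over all these variables,
$$\|s(i,j)-t(\sigma i,\sigma j)\|\le\|s(i,j)-t(\sigma i,\sigma'j)\|+\|t(\sigma''i,\sigma'j)-t(\sigma''i,\sigma j)\|.$$
The first term on the right equals $\operatorname{dis}_p(\pi,s,t)$. Inserting $s(i,j)$ bounds the second by twice this quantity. Hence $\min_\sigma\|s-t^\sigma\|_p\le3\operatorname{dis}_p(\pi,s,t)$.

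Given $(s,t)\sim\xi$, relabel $t$ by a minimizing permutation, and then relabel both networks by a common uniform permutation. This couples $P^{\rm sym}$ with $Q^{\rm sym}$ at the required cost. ∎

Our lower bounds use the alphabet $A_k=\{\frac12+\frac j{2k}:j\in[k]\}$. Let $P\in\mathcal L_n(A_k)$ and let $Q$ be any law. Let $\tilde Q$ be the image of $Q^{\rm sym}$ under rounding each weight to the nearest point of $A_k$. Any coupling of $Q^{\rm sym}$ and $P$ moves a mass of at least $\mathsf{TV}(\tilde Q,P)$ by at least $1/(4k)$ in some coordinate. Thus
$$\mathsf{GW}_{\mathsf C}(Q,P)\ge\frac1{24n^2k}\,\mathsf{TV}(\tilde Q,P)^{1/q}.\tag{4}$$

**Lemma 3.5.** Every $P\in\mathcal L_n(A_k)$ is a total variation limit of distance matrix laws of finite metric spaces.

*Proof.* Sample a network on $T$ nodes from the same $(X,\mu,W)$. Its weights lie in $[\frac12,1]$, so it is a metric space. Give it the uniform measure, and let $P_T$ be its $n$-point law. For each $g\in A_k^E$, the number $P_T(g)$ has mean $P(g)+O(1/T)$. Its variance is $O(1/T)$, because disjoint tuples of nodes span independent networks. Hence $\mathbb E\,\mathsf{TV}(P_T,P)\to0$. ∎

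For fixed $N$, the risks considered below are continuous in total variation. Lower bounds proved over $\mathcal L_n(A_k)$ therefore hold over $\mathcal M_n$ as well.

### 3.3. Compression

The compression theorem depends only on which weights share a hidden point, so we state it more generally. In this subsection, $E$ is any finite family of nonempty subsets of $[n]$, each of size at most $r$, with repetitions allowed. A law on $A^E$ is *latent* if there are independent variables $x_1,\dots,x_n$ given which the coordinates $G_e$ are independent, with the law of $G_e$ depending only on $(x_i)_{i\in e}$. Put
$$d=\max_{e\in E}\#\{f\in E:f\cap e\ne\emptyset\}.$$
For networks, $r=2$ and $d=2n-3$.

**Theorem 1.** Let $|A|=k\ge2$ and let $\ell\ge1$ be an integer. There is a family $\mathcal Q$ of laws on $A^E$ with
$$\log|\mathcal Q|\le\ell\,|E|\,n^rk^d\log k$$
such that every latent law is within total variation $\ell^{-1/2}$ of a member of $\mathcal Q$.

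The idea is to build one table with about $k^d$ entries from which about $k^{|E|}$ overlapping samples can be read.

An *address* is a pair $u=(\alpha,\beta)\in[n]^n\times[k]^E$. Its *part at $i$* is $u_i=(\alpha_i,(\beta_f)_{f\ni i})$. Its *slot at $e$* is $(e,(u_i)_{i\in e})$. This slot is determined by the $\alpha_i$ with $i\in e$ and the $\beta_f$ with $f\cap e\neq\emptyset$. There are therefore at most $|E|n^rk^d$ slots in all.

A *table* $y$ assigns an element of $A$ to each slot. Reading the slots of $u$ gives a point $G^u\in A^E$. Let $Q_y$ be the law of $G^u$ for a uniform address $u$.

**Lemma 3.6.** For every latent law $P$ there is a random table $y$ with
$$\mathbb EQ_y=P\qquad\text{and}\qquad\mathbb E\sum_{g:P(g)>0}\frac{Q_y(g)^2}{P(g)}\le3.$$

*Proof.* For each $i$ and each possible value of $u_i$, draw an independent copy $x_{i,u_i}$ of $x_i$. Given these copies, fill the slots independently. For the slot $(e,(u_i)_{i\in e})$, use the conditional law of $G_e$ at the points $(x_{i,u_i})_{i\in e}$. Each $G^u$ then has law $P$, so $\mathbb EQ_y=P$.

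Fix two addresses $u,u'$ and let $S=\{i:u_i=u_i'\}$. Let $E(S)$ consist of the members of $E$ that meet $S$, and write $g_*$ for the restriction of $g$ to $E\setminus E(S)$. The restriction $G^{u'}_*$ uses none of the copies or slots used by $G^u$, so the two are independent. Consequently
$$\Pr(G^u=G^{u'}=g)\le P(g)\Pr(G^{u'}_*=g_*).$$
Dividing by $P(g)$ and summing gives
$$\sum_{g:P(g)>0}\frac{\Pr(G^u=G^{u'}=g)}{P(g)}\le k^{|E(S)|}.$$

Two independent uniform addresses have equal parts at every $i\in S$ with probability $n^{-|S|}k^{-|E(S)|}$. Averaging over $u,u'$ therefore bounds the expectation in the lemma by
$$\sum_{S\subset[n]}n^{-|S|}=(1+1/n)^n\le3.\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal Q$ consist of all averages $Q=\frac1\ell\sum_{j\le\ell}Q_{y_j}$ over $\ell$ tables. It has the stated size. If the tables are drawn independently as in Lemma 3.6, then
$$\mathbb E\sum_{g:P(g)>0}\frac{(Q(g)-P(g))^2}{P(g)}\le\frac2\ell,$$
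and $Q$ almost surely vanishes wherever $P$ does. By Cauchy–Schwarz, some realization has $\mathsf{TV}(Q,P)\le\frac12\sqrt{2/\ell}$. ∎

**Remark 3.7.** The final averaging step is Maurey's empirical method [16]. The law $Q_y$ is a kind of incomplete U-statistic [5], and the second moment estimate is in the spirit of soft covering [22]. The new ingredient is the choice of addresses. It makes the probability of sharing the nodes in $S$ cancel the cost $k^{|E(S)|}$ of sharing them, for every $S$ simultaneously.

## 4. Optimal Estimation from Samples

Until Sec. 4.5 we return to networks, with $n\ge4$, $D=\binom n2$ and $d=2n-3$. Note that $D-d=\binom{n-2}2>0$.

### 4.1. Finitely Many Weights

Define
$$\rho(k,N)=\min\Big\{1,\ \Big(\frac{k^d\log k}N\Big)^{1/4},\ \Big(\frac{k^D}N\Big)^{1/2}\Big\}.$$

**Theorem 2.** Let $|A|=k\ge2$ and $N\ge1$.

1. There is an estimator with $\mathbb E\,\mathsf{TV}(\hat P,P)\le Cn\,\rho(k,N)$ for all $P\in\mathcal L_n(A)$, where $C$ is absolute.
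2. If $k\ge8n^2$, then for every estimator there is $P\in\mathcal L_n(A)$ with $\Pr\big(\mathsf{TV}(\hat P,P)\ge c\rho(k,N)\big)\ge c$.

The lower bound uses a family in which $n-2$ nodes select one of many hidden arrays, and the remaining two nodes probe one entry of it.

#### 4.1.1. The Hard Family

Let $m=\lfloor k/(2n^2)\rfloor\ge4$. Choose an integer $b$ and a number $\delta$ such that
$$1\le b\le\sqrt m,\qquad0<\delta\le\tfrac12,\qquad4D^2L\delta^2\le\log m,\qquad\text{where }L=b^{(n-2)(n-3)}.\tag{5}$$

A hidden point has a uniform *role* in $[n]$. It also carries the following data, all independent and uniform.

- A point of role $l\le n-2$ is an *anchor*. It carries a type $\zeta\in[b]^{[n-2]\setminus\{l\}}$.
- A point $x$ of role $n-1$ is a *left point*. For each anchor role and type $(l,\zeta)$, it carries a symbol $x(l,\zeta)\in[m]$ and a sign $\varepsilon_x(l,\zeta)=\pm1$.
- A point $y$ of role $n$ is a *right point*. It carries a symbol $y(l,\zeta)\in[m]$ for each $(l,\zeta)$.

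Let $Z$ be the set of tuples $z=(z_1,\dots,z_{n-2})$ containing one type for each anchor role, so that $|Z|=L$. Put
$$x(z)=(x(l,z_l))_l,\qquad y(z)=(y(l,z_l))_l,\qquad\chi_z(x)=\prod_l\varepsilon_x(l,z_l).$$

A *cell* is a tuple $i=(z,a,a',j)\in Z\times[m]^{n-2}\times[m]^{n-2}\times[m]$. There are $M=Lm^d$ cells. For $\theta\in\mathbb R^M$, a left point $x$ and a right point $y$, define
$$F_{xy}(j)=\sum_{z\in Z}\chi_z(x)\,\theta_{z,x(z),y(z),j},\qquad\gamma_{xy}(j)=\frac{m\,e^{\delta F_{xy}(j)}}{\sum_{j'}e^{\delta F_{xy}(j')}},\qquad w_{xy}=\frac{1+\gamma_{xy}}2.$$

The weight of a pair records its unordered pair of roles and a *payload*:

- Anchors of roles $l<l'$ and types $\zeta,\zeta'$ have payload $(\zeta_{l'},\zeta'_l)$.
- An anchor $(l,\zeta)$ and a left point $x$ have payload $(x(l,\zeta),\varepsilon_x(l,\zeta))$.
- An anchor $(l,\zeta)$ and a right point $y$ have payload $y(l,\zeta)$.
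- A left point $x$ and a right point $y$ have payload $j\in[m]$ with probability $w_{xy}(j)/m$.
- All other pairs have no payload.

At most $2n^2m\le k$ weights occur, so this defines $P_\theta\in\mathcal L_n(A)$. We give $\theta$ the standard Gaussian law.

For fixed $x,y$, the variables $F_{xy}(j)$ are independent $N(0,L)$. By symmetry, $\mathbb E\gamma_{xy}(j)=1$. By Jensen's inequality,
$$\gamma_{xy}(j)\le\exp\Big(\delta F_{xy}(j)-\frac\delta m\sum_{j'}F_{xy}(j')\Big).$$
So (5) gives $\mathbb E\gamma_{xy}(j)^{2D}\le e^{2D^2L\delta^2}\le\sqrt m$, and the same bound holds for $w$. By Hölder's inequality,
$$\text{any product of at most }2D\text{ values of }\gamma\text{ or }w\text{ has expectation at most }\sqrt m.\tag{6}$$

#### 4.1.2. The Information in One Sample

Consider one sample. Let $\mathcal I$ record the roles of its nodes, the types of its anchors, and all payloads other than those of left–right pairs. Then $\mathcal I$ is independent of $\theta$. Call the sample *complete* if each role occurs exactly once.

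Let $\langle\cdot\rangle$ denote the average over the hidden points given $\mathcal I$, with $\theta$ fixed. Given $\mathcal I$ and $\theta$, the left–right payloads $\mathbf j=(j_e)$ have density
$$f_\theta(\mathbf j)=\Big\langle\prod_ew_e(j_e)\Big\rangle\ge2^{-D}$$
with respect to the uniform law. Here $e$ runs over the left–right pairs of the sample.

**Lemma 4.1.** For all values of $\mathcal I$ and $\mathbf j$, we have $\operatorname{Var}_\theta f_\theta(\mathbf j)\le C\delta^2$.

*Proof.* We may assume that there is a left–right pair. By the Gaussian Poincaré inequality, the variance is at most $\mathbb E|\nabla f_\theta|^2$. We have
$$\frac{\partial f_\theta}{\partial\theta_{z,a,a',j}}=\sum_e\langle\eta^e_{z,a,a'}R_{e,j}\rangle,$$
where, for a pair $e$ with hidden points $x,y$,
$$\eta^e_{z,a,a'}=\chi_z(x)\mathbf 1\{x(z)=a,\ y(z)=a'\},$$
$$R_{e,j}=\frac\delta2\,\gamma_e(j_e)\Big(\mathbf 1_{j=j_e}-\frac{\gamma_e(j)}m\Big)\prod_{e'\ne e}w_{e'}(j_{e'}).$$
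The squares of the bracket sum over $j$ to at most $2$. Hence (6) gives $\mathbb E\sum_j\langle R_{e,j}^2\rangle\le\delta^2\sqrt m$.

Let $H(z)$ be the set of pairs $(l,z_l)$ that are not the role and type of any anchor in the sample. The symbols and signs indexed by $H(z)$ remain independent and uniform given $\mathcal I$. For fixed $e$, we have the following facts.

- If $H(z)\ne H(z')$, the functions $\eta^e_{z,\cdot,\cdot}$ are orthogonal to the functions $\eta^e_{z',\cdot,\cdot}$, since some unobserved sign occurs in exactly one of $\chi_z,\chi_{z'}$.
- For fixed $z$, the functions $\eta^e_{z,a,a'}$ have disjoint supports.
- If $H(z)\neq\emptyset$, then $\langle(\eta^e_{z,a,a'})^2\rangle\le m^{-2}$.
- At most $n^n$ tuples $z$ share a value of $H(z)$.

The functions with $H(z)\ne\emptyset$ thus split into at most $n^n$ orthogonal families. Bessel's inequality gives
$$\sum_{z:H(z)\ne\emptyset}\ \sum_{a,a'}\langle\eta^e_{z,a,a'}R_{e,j}\rangle^2\le n^nm^{-2}\langle R_{e,j}^2\rangle.$$
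(A similar use of orthogonality appears in [2].) These tuples $z$ contribute at most $C\delta^2$ to $\mathbb E|\nabla f_\theta|^2$.

If some $H(z)$ is empty, every anchor role is present. Since there is also a left–right pair, the sample is complete. There is then one such $z$, one pair $e$, and one $(a,a')$ for which $\eta^e_{z,a,a'}$ is nonzero, and this function is a constant $\pm1$. Using $0\le\langle\gamma_e(j_e)\rangle\le2f_\theta$ and (6), the remaining contribution is
$$\mathbb E\sum_j\langle R_{e,j}\rangle^2\le\frac{\delta^2}2\,\mathbb E\Big[\langle\gamma_e(j_e)\rangle^2+\frac1{m^2}\sum_j\langle\gamma_e(j_e)^2\gamma_e(j)^2\rangle\Big]\le2\delta^2\,\mathbb Ef_\theta^2+\delta^2.$$
In this case $\mathbb Ef_\theta=1$. Since $\delta\le\frac12$, we obtain $\operatorname{Var}f_\theta\le C\delta^2+\frac12\operatorname{Var}f_\theta$. The variance is finite because $f_\theta$ is bounded, and the lemma follows. ∎

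Whether a network $g$ is complete can be read from its weights. If it is complete, the weights determine the roles, the tuple $z$ of anchor types, and hence a cell $i(g)=(z,x(z),y(z),j)$ and a sign $\chi(g)=\chi_z(x)$. For any law $Q$ on $A^E$, put
$$\phi_i(Q)=\frac{Mn^n}{n!}\sum_{g\text{ complete},\ i(g)=i}\chi(g)Q(g).$$
Then
$$\frac1M\sum_i|\phi_i(Q)-\phi_i(Q')|\le C\,\mathsf{TV}(Q,Q').\tag{7}$$

**Lemma 4.2.** Let $Y$ consist of $N$ independent samples from $P_\theta$. Then $I(\theta;Y)\le CN\delta^2$. Moreover, for every cell $i$,
$$\mathbb E[\theta_i\phi_i(P_\theta)]\ge\delta/4\qquad\text{and}\qquad\mathbb E\,\phi_i(P_\theta)^2\le C\delta^2.$$

*Proof.* The samples are independent given $\theta$, and each is a function of its $(\mathcal I,\mathbf j)$. So $I(\theta;Y)\le N\,I(\theta;\mathbf j\mid\mathcal I)$. Relative entropy is at most the $\chi^2$ divergence. Hence $I(\theta;\mathbf j\mid\mathcal I)$ is at most an average of $\operatorname{Var}f_\theta/\mathbb Ef_\theta$, which is at most $2^DC\delta^2$ by Lemma 4.1.

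For $i=(z,a,a',j)$, the definition gives
$$\phi_i(P_\theta)=\mathbb E_{x,y}\big[\chi_z(x)w_{xy}(j)\mid x(z)=a,\ y(z)=a'\big].$$
Gaussian integration by parts and (6) yield
$$\mathbb E[\theta_i\phi_i(P_\theta)]=\frac\delta2\,\mathbb E\Big[\gamma_{xy}(j)-\frac{\gamma_{xy}(j)^2}m\Big]\ge\frac\delta2(1-m^{-1/2})\ge\frac\delta4.$$

Finally, $\chi_z$ has mean zero. So $\phi_i(P_\theta)$ is the average of $\chi_z\cdot(f_\theta(j)-1)$ over the observed signs of a complete sample. Lemma 4.1 bounds its second moment. ∎

*Proof of Theorem 2.* For part 1, the empirical law has risk at most $\sqrt{k^D/N}$. Put $\Lambda=n^4k^d\log k$. By Theorem 1 and (1), there is an estimator with risk at most $3\ell^{-1/2}+C\sqrt{\ell\Lambda/N}$. For $N\ge\Lambda$, the choice $\ell=\lceil\sqrt{N/\Lambda}\rceil$ gives risk at most $C(\Lambda/N)^{1/4}$. For $N<\Lambda$ this bound is trivial.

For part 2, let $\psi(t)$ be the point of $[-B,B]$ nearest to $t/\delta$, and write $\phi_i=\phi_i(P_\theta)$. By Lemma 4.2 and the inequalities of Hölder and Chebyshev,
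$$\mathbb E\big|\theta_i(\phi_i/\delta-\psi(\phi_i))\big|\le\|\theta_i\|_4\,\|\phi_i/\delta\|_2\,\Pr(|\phi_i|>B\delta)^{1/4}\le CB^{-1/2}.$$
Fix $B=B(n)$ so that this is at most $\frac18$. Then $\mathbb E[\theta_i\psi(\phi_i)]\ge\frac18$.

Given an estimator, put $\hat\phi_i=\phi_i(\hat P)$. Apply (3) to $\sum_i\theta_i\psi(\hat\phi_i)$, with $v=MB^2$. Bound $\sum_i\theta_i(\psi(\phi_i)-\psi(\hat\phi_i))$ by Cauchy–Schwarz and (7). Dividing by $M$, we get
$$\frac18\le C\sqrt{\frac{N\delta^2}M}+C\Big(\mathbb E\min\Big\{1,\frac{\mathsf{TV}(\hat P,P_\theta)}\delta\Big\}\Big)^{1/2}.$$
Hence there are $c_0,c_1>0$ with the following property. If $N\delta^2\le c_0Lm^d$, then $\Pr(\mathsf{TV}(\hat P,P_\theta)\ge c_1\delta)\ge c_1$ for some $\theta$.

It remains to choose the parameters. Set $\delta=c_2\rho(k,N)$. Let $b$ be the least positive integer for which $L=b^{2(D-d)}\ge N\delta^2/(c_0m^d)$. Since $\rho^2\le k^D/N$, this threshold is at most $Cc_2^2m^{D-d}$. So $b\le\sqrt m$ when $c_2$ is small. By minimality, $L\le C\max\{1,N\delta^2/m^d\}$. The other two terms in the definition of $\rho$ then give $L\delta^2\le Cc_2^2\log m$. Thus (5) holds for small $c_2$. ∎

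### 4.2. Real Weights

We can now state the main result. Define
$$r_N=\begin{cases}(\log N/N)^{1/d}&\text{if }q\le d/4,\\[2pt] N^{-\frac1{2q}}\,(N\log N)^{\frac{D-2q}{2q(2D-d)}}&\text{if }d/4\le q\le D/2,\\[2pt] N^{-\frac1{2q}}&\text{if }q\ge D/2.\end{cases}$$

**Theorem 3.** Let $n\ge4$, $p\in[1,\infty]$, $q\in[1,\infty)$ and $N\ge2$. If $q\notin\{d/4,D/2\}$, then
$$\inf_{\hat P}\sup_{P\in\mathcal L_n}\mathbb E\,\mathsf{GW}_{\mathsf C}(\hat P,P)\asymp r_N.$$
At the two exceptional values, the lower bound holds and the upper bound holds with an extra factor $(\log N)^{1/q}$. The same statements hold with $\mathcal M_n$ in place of $\mathcal L_n$, and with $\mathsf W_q$ in place of $\mathsf{GW}_{\mathsf C}$.

The first regime covers $q=1$ for all $n\ge4$, and $q=2$ for all $n\ge6$. For every $q<D/2$, the rate is polynomially faster than $N^{-1/D}$.

*Proof.* We first locate the maximum of $k^{-q}\rho(k,N)$ over $k\ge2$. Put
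$$k_1=(N\log N)^{1/(2D-d)},\qquad k_2=(N/\log N)^{1/d}.$$
Up to constants, $k^{-q}\rho(k,N)$ equals

- $k^{D/2-q}N^{-1/2}$ for $k\le k_1$;
- $k^{d/4-q}(\log N/N)^{1/4}$ for $k_1\le k\le k_2$;
- $k^{-q}$ for $k\ge k_2$.

In the three regimes for $q$, the maximum is attained up to constants at $k_2$, at $k_1$, and at bounded $k$, respectively. In each case it has order $r_N^q$. If $q\notin\{d/4,D/2\}$, the values at $k=2^j$ decay geometrically away from the maximum, so their sum also has order $r_N^q$.

*Lower bound.* Theorem 2(2) and (4) bound the risk below by $ck^{-1}\rho(k,N)^{1/q}$, for each $k\ge8n^2$. Optimizing over $k$ gives $cr_N$. Lemmas 3.4 and 3.5 transfer this bound to $\mathsf W_q$ and to $\mathcal M_n$.

*Upper bound.* Let $J=\lceil\log_2N\rceil$. Each $P^{(j)}$ is a latent model with $2^j$ weights. Applying Theorem 2(1) to the discretized samples gives estimators $\hat P_j$ with
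$$\mathbb E\,\mathsf{TV}(\hat P_j,P^{(j)})\le C\rho(2^j,N).$$
Choose $\hat P$ to minimize $\sum_{j\le J}2^{-jq}\mathsf{TV}(Q^{(j)},\hat P_j)$ over $Q\in\mathcal L_n$, to within $2^{-Jq}$. This choice is measurable because the discretized data take finitely many values.

The true law is a competitor in this minimization. So (2) and the triangle inequality give
$$\mathbb E\,\mathsf W_q(\hat P,P)^q\le CN^{-q}+C\sum_{j\le J}2^{-jq}\rho(2^j,N).$$
This is $O(r_N^q)$, or $O(r_N^q\log N)$ at the exceptional values. Jensen's inequality and Lemma 3.4 finish the proof. ∎

### 4.3. Estimating the Distance Between Two Models

A single number could be much easier to estimate than a whole law. The next result shows that the gain is at most logarithmic.

**Theorem 4.** Let $n\ge4$ and $q<d/4$. Let $\hat T$ range over estimators based on $N$ samples from each of $P$ and $Q$. For all large $N$,
$$cN^{-1/d}(\log N)^{-1/q}\le\inf_{\hat T}\sup_{P,Q\in\mathcal L_n}\mathbb E\,|\hat T-\mathsf{GW}_{\mathsf C}(P,Q)|\le C(\log N/N)^{1/d}.$$
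The same holds over $\mathcal M_n$.

The lower bound uses priors with matching moments, as in [12] and, for Wasserstein distances, [14].

**Lemma 4.3.** For all integers $R\ge20$ and $K\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have the same moments up to order $K$ and satisfy
$$\int|t|\,d\nu_0\le\frac C{RK},\qquad\int|t|\,d\nu_1\ge\frac{c\log R}{RK},$$
with $c,C$ absolute.

*Proof.* Put $T=RK$, $\Phi_J(t)=\big(\frac{\sin Jt}{J\sin t}\big)^2$ and $\Psi=\Phi_{T-2K}\Phi_K$. For $h\in\{0,1\}$, let $t_j=\pi(j+h/2)/T$, with $j$ ranging over the residues modulo $T$. Let $\nu_h$ give mass proportional to $\Psi(t_j)$ to the point $\sin2t_j$.

For $0\le s\le K$, the function $\Psi(t)\sin^s2t$ is a trigonometric polynomial in $2t$ of degree less than $T$. Its sum over the $t_j$ therefore does not depend on $h$. So the normalizing constants agree, and so do the moments. Taking $h=0$ and $|j|\le T/2$ shows that the normalizing constant lies between $1$ and $1+C\sum_{j\ge1}j^{-2}$.

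For $h=0$ we have $|\sin(T-2K)t_j|=|\sin2Kt_j|$. For $0<|j|\le T/2$, this gives
$$\Psi(t_j)|\sin2t_j|\le\frac C{T|j|}\min\Big\{\frac{j^2}{R^2},\frac{R^2}{j^2}\Big\},$$
and these terms sum to at most $C/T$.

For $h=1$ we have $|\sin(T-2K)t_j|=|\cos2Kt_j|$. If $0\le j\le R/10$, then $2Kt_j\le\pi/4$, so $\Psi(t_j)|\sin2t_j|\ge c/(T(j+1))$. These terms sum to at least $c(\log R)/T$. ∎

*Proof of Theorem 4.* For the upper bound, take $\hat T=\mathsf{GW}_{\mathsf C}(\hat P,\hat Q)$ with the estimators of Theorem 3, and use the triangle inequality.

For the lower bound, let $m=\lceil N^{1/d}\rceil$ and $k=2n^2m$. Use the construction of Sec. 4.1.1 with $b=1$ and without the signs $\varepsilon_x$. Left and right points are then vectors $x,y\in[m]^{n-2}$, and a cell is a triple $(x,y,j)$.

We change the left–right payload as follows. For $\theta\in[-1,1]^{m^d}$, it is $(j,\varepsilon)$, where $j\in[m]$ is uniform and $\varepsilon=\pm1$ has mean $\theta_{x,y,j}$. Encode the weights in $A_k$ so that $(j,+)$ and $(j,-)$ are adjacent. Call the resulting law $Q_\theta$, and let $\tau(\theta)$ be the average of the $|\theta_i|$.

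Couple $Q_\theta$ and $Q_0$ by using the same hidden points and the same values $j$. This gives $\mathsf W_q(Q_\theta,Q_0)^q\le Cm^{-q}\tau(\theta)$. Restricting to complete networks gives $\mathsf{TV}(Q_\theta,Q_0)\ge c\tau(\theta)$. By Lemma 3.4 and (4),
$$c\,\tau(\theta)\le\big(m\,\mathsf{GW}_{\mathsf C}(Q_\theta,Q_0)\big)^q\le C\,\tau(\theta).\tag{8}$$

Let $K=D\lceil\log N\rceil$. Under hypothesis $h\in\{0,1\}$, draw the entries of $\theta$ independently from $\nu_h$. Since $m^d\ge N$, Chebyshev's inequality gives $\tau(\theta)=\int|t|\,d\nu_h+o(1/K)$ with probability tending to one. Fix $R$ large in terms of the constants in (8). With probability tending to one, the distances under the two hypotheses then lie in two intervals separated by $cm^{-1}K^{-1/q}$.

Now reveal all hidden points and all values $j$. One sample probes a given cell with probability at most $D/N$, and it does so at most $D$ times. The probability that some cell is probed more than $K$ times is thus at most $m^d(eD/\log N)^{\log N}=o(1)$.

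Outside this event, the probability of any pattern of signs is a product over cells of polynomials in $\theta_i$ of degree at most $K$. Its average is the same under both hypotheses. The two laws of the data are therefore at total variation $o(1)$, and every estimator has risk at least a constant times the separation. Lemma 3.5 gives the statement for $\mathcal M_n$. ∎

### 4.4. Random Graph Models

We now fix $A=\{0,1\}$ and $p=q=1$, and let $n$ grow. Let $N_{\mathsf{TV}}(n,\epsilon)$ be the least number of samples with which every graphon model can be learned to expected total variation error $\epsilon$. Define $N_{\mathsf{GW}}(n,\epsilon)$ in the same way for $\mathsf{GW}_{\mathsf C}$. Let $\mathsf h$ be the binary entropy function, in bits.

**Theorem 5.** Both sample sizes are at most $Cn^44^n\epsilon^{-4}$, with $C$ absolute. For fixed $\epsilon>0$ and $n\to\infty$:

1. If $\epsilon<\frac12$, then $N_{\mathsf{TV}}(n,\epsilon)=4^{n+o(n)}$.
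2. If $\epsilon<\frac1{24}$, then $N_{\mathsf{GW}}(n,\epsilon)\ge4^{(1-\sqrt{\mathsf h(12\epsilon)}-o(1))n}$.
3. If $\epsilon<\frac1{12}$, the empirical law of $G(n,\frac12)$ needs at least $2^{(1-\mathsf h(6\epsilon)-o(1))D}$ samples to reach $\mathsf{GW}_{\mathsf C}$ error $\epsilon$.

*Proof.* The upper bound follows from Theorem 2(1), since $\mathsf{GW}_{\mathsf C}\le\mathsf{TV}$.

For $\eta<\frac12$, a Hamming ball of radius $\eta D$ contains at most $2^{\mathsf h(\eta)D}$ graphs. If $n!N2^{\mathsf h(\eta)D}=o(2^D)$, it follows that $\mathsf W_1(P_N^{\rm sym},G(n,\frac12))\ge\eta-o(1)$. Lemma 3.4 gives part 3.

For parts 1 and 2, fix $a\in(0,1)$ and $\eta\in(0,\frac12)$ with $\mathsf h(\eta)<a^2$. Put $K=2^{\lfloor(1-a)n\rfloor}$. With probability $a$, a hidden point is *rich* and has a uniform type in $[K]$. Otherwise it is *plain* and has a uniform type in $[n^3]$. Adjacency is defined as follows:

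- Plain points are never adjacent to each other.
- Rich–plain adjacency is given by a $K\times n^3$ binary matrix $B$.
- Rich–rich adjacency is given by a uniformly random symmetric $K\times K$ binary matrix $H$.

Call this model $P_H$, and let $\bar P=\mathbb EP_H$. The matrix $B$ will be fixed below.

With probability $1-o(1)$, the number $s$ of rich nodes is within $n^{2/3}$ of $an$ and all hidden points are distinct. For each $H$, these configurations produce a set $\mathcal S_H$ of at most
$$(2n^3)^nK^{an+n^{2/3}}=2^{a(1-a)n^2+o(n^2)}$$
graphs.

Condition on the set of rich nodes and on the plain types, assumed distinct. Let $\kappa$ be the probability that two independent rich types have the same plain neighbors. For a uniformly random $B$, we have $\mathbb E\kappa\le K^{-1}+2^{s-n}$. By Markov's inequality and Fubini's theorem, we can fix $B$ so that $\kappa\le2^{-(1-a)n+o(n)}$ with probability $1-o(1)$.

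When the rich types are distinct, the rich–rich edges under $\bar P$ are uniform and independent of the other edges. The conditional law of the graph, restricted to this event, therefore has squared $\ell^2$ norm at most $\kappa^s2^{-\binom s2}$. By Cauchy–Schwarz, every set $\mathcal S$ of graphs satisfies
$$\bar P(\mathcal S)\le o(1)+\big(|\mathcal S|\,2^{-a(1-a)n^2-a^2D+o(n^2)}\big)^{1/2}.$$
Take $\mathcal S$ to be the $\eta D$-neighborhood of $\mathcal S_H$. Since $\mathsf h(\eta)<a^2$, we get $\bar P(\mathcal S)=o(1)$. Thus, uniformly in $H$,
$$\mathsf{TV}(P_H,\bar P)\ge1-o(1),\qquad\mathsf W_1(P_H,\bar P)\ge\eta-o(1).$$

Let $\Delta$ be either $\mathsf{TV}$ or $\mathsf W_1$. For any fixed law $Q$, convexity and the triangle inequality give
$$\mathbb E\Delta(P_H,Q)\ge\tfrac12\mathbb E\Delta(P_H,\bar P).$$
Changing one independent entry of $H$ changes $\Delta(P_H,Q)$ by at most $n^2/K^2$. By the bounded differences inequality, (3) applies with $v=n^4/K^2$. The data consist of $ND$ bits, so every estimator satisfies
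$$\mathbb E\Delta(P_H,\hat P)\ge\tfrac12\mathbb E\Delta(P_H,\bar P)-n^3\sqrt N/K.$$

If $N\le K^2/n^7$, the total variation risk is therefore at least $\frac12-o(1)$. Applying the same bound to $\hat P^{\rm sym}$ and using Lemma 3.4, the $\mathsf{GW}_{\mathsf C}$ risk is at least $\eta/12-o(1)$. Let $a\downarrow0$ for part 1. Let $\eta\downarrow12\epsilon$ and $a\downarrow\sqrt{\mathsf h(12\epsilon)}$ for part 2. ∎

### 4.5. Other Patterns of Dependence

The exponent is determined in the same way for every family $E$ as in Sec. 3.3. Here $\mathsf W_q$ is taken for the supremum norm, and constants may depend on $E$.

**Proposition 4.4.** If $d>4q$, the minimax $\mathsf W_q$ risk over latent laws on $[0,1]^E$ lies between $cN^{-1/d}$ and $C(\log N/N)^{1/d}$.

*Proof.* Theorem 1 and (1) give total variation risk at most $C(k^d\log k/N)^{1/4}$ for $k$ weights. The dyadic argument of Theorem 3 then gives the upper bound.

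For the lower bound, choose $e$ meeting $d-1$ other members of $E$, and let $m=\lceil(2N)^{1/d}\rceil$. Each of these members $f$ displays an independent uniform symbol in $[m]$, stored in a variable $x_i$ with $i\in e\cap f$. The member $e$ displays a further uniform symbol, together with a sign read from an array $\theta\in\{\pm1\}^{m^d}$ indexed by all $d$ symbols. The remaining coordinates are constant.

If $\theta$ is uniform, at least half of its entries are unobserved and remain uniform given the data. So the total variation risk is at least $\frac14$. Encoding the values in $A_{2m}$ and rounding as in (4) gives $\mathsf W_q$ risk at least $c/m$. ∎

**Example 4.5 (Time-Varying Metric Spaces).** Observe the distances between $n$ random points of a time-varying metric measure space at $T$ fixed times. There are $T\binom n2$ coordinates, and the upper bound applies with $d=T(2n-3)$. If the $T$ times are instead drawn independently for each sample, they become additional hidden variables, and $d=\binom n2+(T-1)(2n-3)$.

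### 4.6. Discussion and Open Problems

The results require independent hidden points, so they do not cover models such as the Watts–Strogatz graph. The estimators search exponentially large families, and we do not know whether the exponent $1/(2n-3)$ can be attained in time polynomial in $N$. Three quantitative gaps remain: the logarithmic factor at the two transition points of Theorem 3, the logarithmic factor in Theorem 4, and the exact exponential growth rate of $N_{\mathsf{GW}}(n,\epsilon)$ for fixed $\epsilon$.
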